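# A Short Proof of Hardness for View-based Explanations of Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Qiu, Wu, Khan, Ke and Gao explain a graph neural network (GNN) by a *view*: a set of patterns together with the subgraphs induced by their matches. Their hardness theorem states that, for a fixed GNN, explanation view generation is $\Sigma_2^P$-complete, and NP-hard even without edges. **(1)** We prove both parts from two short lemmas, reducing directly from quantified satisfiability and Subset Sum. A one-layer GNN and a single input graph suffice, and feasibility alone is hard. **(2)** The proof follows their definition, in which a view contains all matched nodes. If the patterns need only cover the view, the problem becomes NP-complete. **(3)** Their $\frac12$-approximation theorem, as stated, would imply P = NP. We give a five-node counterexample to the guarantee of their algorithm, and prove the guarantee for the relaxed problem that their analysis addresses.

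## 1 Introduction

A subgraph explains a GNN's label for a graph if it receives the same label and its deletion changes the label. Chen et al. [3] make such explanations queryable by describing them with graph patterns. Their *explanation view generation* problem (EVG) asks for the best such description within a node budget.

Two quantifiers are present in this task. *Some* set of nodes must explain the label, and *every* match of the patterns must stay inside that set. We let the GNN control the first quantifier by adding integers, and let the patterns control the second.

**Example 1.1.** Take $\varphi=(y\vee z)\wedge(y\vee\neg z)$, and ask for a value of $y$ that makes $\varphi$ unsatisfiable. Our graph has a node for each of the four clauses $(y\vee z)$, $(y\vee\neg z)$, $(y)$, $(\neg y)$, a node for each occurrence of a literal, and one balancing node. Within the budget there are two explanations: the clauses of $\varphi$ together with either $(y)$ or $(\neg y)$.

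The first explanation has a second copy among the literal nodes, given by the satisfying choice $y,y,y$. Any patterns describing it also match that copy, so it is not a view. The second consists of clauses that cannot be satisfied together. It has no other copy, and it is a view.

**Contributions.**

**(1)** We prove both parts of the hardness theorem [3, Theorem 3.2] in §3.3. The only outside facts used are the completeness of $\mathrm{QSAT}_2$ and of Subset Sum.

**(2)** The source also works with a weaker notion of view, in which patterns merely cover the explanation. Under that notion the $\Sigma_2^P$-completeness claim is equivalent to NP = coNP (§3.3). Barring this collapse, our proof therefore treats the only one of the two readings under which the theorem holds.

**(3)** We do not prove the approximation theorem [3, Theorem 4.1] as stated, because it fails unless P = NP. The same GNN shows this. If only the node budget is enforced, the classical greedy argument gives the ratio $1-1/e$ (§4).

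**Related Work.**

*Explanation views.* The only earlier argument we know for the hardness theorem is the one in [3]. It starts from graph consistency, whose $\Sigma_2^P$-completeness is itself a theorem of Ko and Tzeng [9]. It regroups the positive and negative examples by the GNN's output and leaves the equivalence of the two instances to the reader. We could not complete that step, since the regrouping discards the original signs. For the edgeless case, [3] names red-blue set cover but gives no reduction. Our proof needs neither problem and uses no lemma of [3].

*Complexity of explanations.* Sandrock, Gärtner and Malhotra [11] show that minimum sufficient reasons are $\Sigma_2^P$-complete for a fixed GNN. Their problem has no patterns, and its universal quantifier ranges over completions of a partial graph. Bassan, Amir and Katz [1] use Subset Sum to prove hardness of explaining perceptrons.

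*Techniques.* The literal graph below is Karp's reduction from satisfiability to clique, and encoding choices by digits goes back to his knapsack reduction [6]. Ko and Lin [8] studied a clique problem with two quantifiers. Using a subgraph as its own pattern is the canonical-query idea of Chandra and Merlin [2].

## 2 Preliminaries

### 2.1 Graph Neural Networks and Graph Views

**Graphs and GNNs.** A database $\mathcal G$ consists of node-disjoint graphs $G_i=(V_i,E_i)$. Nodes and edges have *types*, and nodes carry rational *features* written in binary. A GNN $\mathcal M$ computes node embeddings by message passing and then assigns a label to the graph.

**Patterns.** A *pattern* is a connected graph with typed nodes and edges. A *match* is a type-preserving isomorphism from a pattern onto an induced subgraph of some $G_i$. For a set $\mathcal P$ of patterns, $\mathrm{cov}(\mathcal P)$ is the set of nodes lying in the image of a match of a pattern in $\mathcal P$.

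**Graph Views.** As defined in [3, §2.1], a *graph view* consists of $\mathcal P$ and the subgraphs induced by the matched nodes $\mathrm{cov}(\mathcal P)$.

### 2.2 Explanation Views

Call $S_i\subseteq V_i$ an *explanation set* of $G_i$ if
$$\mathcal M(G_i[S_i])=\mathcal M(G_i)\quad\text{(consistent)},\qquad \mathcal M(G_i-S_i)\ne\mathcal M(G_i)\quad\text{(counterfactual)}.$$
As in [3], the subgraph $G_i[S_i]$ may be disconnected, in which case the view lists its components.

Let $\mathcal G^l$ be the set of graphs with label $l$. An *explanation view* for $l$ is a graph view with
$$\mathrm{cov}(\mathcal P)=S:=\bigcup_{G_i\in\mathcal G^l}S_i, \tag{1}$$
where each $S_i$ is an explanation set of $G_i$. Our proofs are unchanged if matches are sought only in $\mathcal G^l$.

## 3 View-based Explanation

### 3.1 Quality Measures

**Explainability.** Let $J(v,u)$ be the $L_1$-norm of the expected Jacobian of the final embedding of $v$ with respect to the features of $u$. Node $u$ *influences* $v$ if $J(v,u)/\sum_{u'}J(v,u')\ge\theta$. Let $I(S_i)$ count the nodes of $G_i$ influenced by a node of $S_i$. Let $D(S_i)$ count the nodes of $G_i$ whose embedding is within distance $r$ of that of an influenced node. For a weight $\gamma\in[0,1]$, the *explainability* is
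$$f(S)=\sum_{G_i\in\mathcal G^l}\frac{I(S_i)+\gamma D(S_i)}{|V_i|}.$$
The lower bounds in this section use only $f\ge0$.

**Coverage.** Each label has an integer range $[b_l,u_l]$, where $0\le b_l\le u_l$ and $u_l$ is at most the number of nodes in $\mathcal G^l$. An explanation view is *feasible* if $b_l\le|S|\le u_l$.

### 3.2 Explanation View Generation Problem

**Problem 1 (EVG).** The input is a database, a set $\mathcal L$ of labels, and the parameters above. Find a feasible explanation view for each $l\in\mathcal L$ so that the total explainability is maximum. The decision version asks whether a total of at least $h$ is attainable.

The GNN is *fixed*, so it is not part of the input. As in [3], we assume that its labels and the values of $f$ are computable in polynomial time. Hardness for a fixed GNN necessarily means hardness for a suitable one, since a constant classifier has no explanation sets.

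### 3.3 Hardness and Properties

**Eliminating the Patterns.** Call a node set $S$ *closed* if every match of a connected component of the subgraph induced by $S$ has its image in $S$.

**Lemma 3.1.** *A set $S$ equals $\mathrm{cov}(\mathcal P)$ for some $\mathcal P$ if and only if it is closed.*

**Proof:** If $S$ is closed, take its components as the patterns. Conversely, let $S=\mathrm{cov}(\mathcal P)$, let $g$ be a match of a component $C$, and let $v\in C$. Some match $g'$ of a pattern in $\mathcal P$ has $v$ in its image. That image is connected and lies in $S$, so it lies in $C$. Then $g\circ g'$ is a match of the same pattern, and hence $g(v)\in S$. ∎

**A GNN That Adds.** The network $\mathcal M_0$ reads one feature $x_v$ per node. Its single layer takes the mean $\mu_v$ of the features of $v$ and its neighbors, and outputs $(\mathrm{ReLU}(\mu_v),\mathrm{ReLU}(-\mu_v))$. On regular graphs this is the graph convolution of [7] with weight matrix $(1,-1)$. Sum pooling and a subtraction give $\sigma=\sum_v\mu_v$. The label is $1$ if $|\sigma|=\mathrm{ReLU}(\sigma)+\mathrm{ReLU}(-\sigma)$ exceeds $\frac12$, and $0$ otherwise.

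We use Euclidean distances and take right derivatives at zero, so $\mathcal M_0$ and $f$ are computable exactly in polynomial time. Write $x(S)=\sum_{v\in S}x_v$.

**Lemma 3.2.** *Let $U$ be a set of nodes with positive integer features, and let $t$ be a positive integer. Add a balancing node $w$ with $x_w=t-x(U)$, and let $G$ be complete or edgeless on $V=U\cup\{w\}$. Then $\mathcal M_0(G)=1$, and a set $S\subsetneq V$ is an explanation set if and only if $S\subseteq U$ and $x(S)=t$.*

**Proof:** Every induced subgraph of $G$ is complete or edgeless, so averaging preserves its feature sum. Its label is therefore $1$ exactly when that sum is nonzero. In particular $\mathcal M_0(G)=1$, since $x(V)=t$. The counterfactual condition says $x(V\setminus S)=0$, that is, $x(S)=t$, and this implies consistency. Finally, a nonempty set $V\setminus S$ of sum zero must contain $w$. ∎

**Hardness of EVG.** We use two standard problems.

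- $\mathrm{QSAT}_2$: given a CNF formula $\varphi(Y,Z)$, decide whether some assignment to $Y$ makes it unsatisfiable. This is $\Sigma_2^P$-complete [12, 13]. We may assume that $\varphi$ has at least one clause.
- Subset Sum: given positive integers $a_1,\dots,a_n,t$, decide whether some of the $a_i$ sum to $t$. This is NP-complete [5, 6].

**Theorem 3.3** ([3, Theorem 3.2]). *EVG belongs to $\Sigma_2^P$ for every fixed GNN. For the fixed GNN $\mathcal M_0$, it is (1) $\Sigma_2^P$-complete, and (2) NP-hard on databases without edges. Both lower bounds hold with one graph, $\mathcal L=\{1\}$ and $h=0$.*

**Proof:** *Membership.* Guess the sets $S_i$. Check the explanation conditions, the ranges and the threshold in polynomial time. By Lemma 3.1, it remains to check that the set $S$ of each label is closed. This is a coNP condition, since a single match witnesses its failure.

*(1)* Given $\varphi(Y,Z)$, form a group $\{c\}$ for each clause $c$ of $\varphi$, and a group $\{(y),(\neg y)\}$ of two new unit clauses for each $y\in Y$. Call these disjoint groups $Q_0,\dots,Q_{p-1}$, and let $A$ be their union. A *transversal* consists of one clause from each group, so it is $\varphi$ together with an assignment to $Y$. The $\mathrm{QSAT}_2$ question is whether some transversal is unsatisfiable.

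Let $B=\{(c,\lambda):c\in A,\ \lambda\text{ a literal of }c\}$, and let $G$ be the complete graph on $A\cup B\cup\{w\}$ with the following data.

- Nodes of $Q_j$ have feature $2^j$, and nodes of $B$ have feature $2^p$. The node $w$ is the balancing node for $t=2^p-1$.
- The nodes $c$ and $(c,\lambda)$ have type $c$. The node $w$ has a type of its own.
- An edge has type *green* if it joins two nodes of $A$, or two nodes of $B$ whose literals are not complementary. All other edges are *red*.

The range is $[0,p]$. The construction takes polynomial time, and we show that it has two properties.

*The explanation sets of size at most $p$ are the transversals.* Since $G$ has more than $p$ nodes, Lemma 3.2 identifies them as the sets of at most $p$ nodes of $A\cup B$ with sum $2^p-1$. Every transversal is such a set. Conversely, no feature can repeat in such a set, since repeatedly merging equal powers of two would write $2^p-1$ with fewer than $p$ binary ones. Its features are therefore $2^0,\dots,2^{p-1}$, once each.

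*A transversal $S$ is closed if and only if it is unsatisfiable.* The graph $G[S]$ is a green clique with distinct node types. Its matches correspond to the green cliques having exactly one node of each type $c\in S$ and no other nodes. Such a clique lies wholly in $A$ or wholly in $B$. In $A$, the only one is $S$ itself. In $B$, it is a choice of one literal from each clause of $S$, with no two complementary. This choice exists exactly when $S$ is satisfiable.

By Lemma 3.1, a feasible view exists if and only if some transversal is unsatisfiable.

*(2)* Given a Subset Sum instance, take the edgeless graph of Lemma 3.2 with features $a_1,\dots,a_n$ and target $t$. Give the nodes distinct types, so that every set is closed. With the range $[0,n]$, a feasible view exists if and only if some of the $a_i$ sum to $t$. ∎

**The Covering Variant.** The algorithms of [3] check only that the patterns cover the explanation subgraphs, and ignore matches elsewhere. Let *covering EVG* be the problem with this requirement in place of equation (1).

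**Proposition 3.4.** *Covering EVG belongs to NP for every fixed GNN, and is NP-complete for $\mathcal M_0$, even without edges. Hence it is $\Sigma_2^P$-complete for some fixed GNN if and only if NP = coNP.*

**Proof:** One-node patterns cover any set, so the closedness test disappears from the membership proof. The reduction in part (2) applies unchanged. Finally, $\mathrm{NP}=\Sigma_2^P$ is equivalent to NP = coNP. ∎

The distinction also affects [3, Lemma 3.1], which places the verification of a given view in NP. That argument applies to the covering variant. Under equation (1), verification is coNP-hard: with $Y=\emptyset$ in our reduction, the pattern $G[A]$ and the subgraph $G[A]$ form a feasible view exactly when $\varphi$ is unsatisfiable.

## 4 Generating Explanation Views

Lemma 3.2 also rules out approximation, even when a feasible view is known in advance.

**Theorem 4.1.** *Fix $\rho\in(0,1]$ and $\gamma\in[0,1]$. Unless P = NP, neither EVG nor covering EVG has a polynomial-time $\rho$-approximation for $\mathcal M_0$. This holds even on edgeless graphs that have a feasible one-node view.*

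**Proof:** Take a Subset Sum instance and an integer $q\ge1/\rho$, and put $t'=(q+1)t+q$. Let $U$ consist of $n$ nodes with features $(q+1)a_i$, a further $q$ nodes with feature $1$, and a node $v_0$ with feature $t'$. Form the edgeless graph of Lemma 3.2 with target $t'$ and distinct node types. Use the range $[1,|V|-1]$, with $\theta=\frac12$ and $r=0$.

The feasible sets are the subsets of $U$ with sum $t'$. One is $\{v_0\}$, and every other one avoids $v_0$. Reducing modulo $q+1$ shows that the others consist of all $q$ unit nodes together with a solution of the Subset Sum instance. Conversely, each solution gives such a set.

Every node influences exactly itself, so $f(S)\ge(1+\gamma)|S|/|V|$. Equality holds for $\{v_0\}$, since no other node has the same embedding. Every other feasible set thus has value at least $(q+1)f(\{v_0\})$. As $\rho(q+1)>1$, a $\rho$-approximation returns a set other than $\{v_0\}$ exactly when the Subset Sum instance is solvable. ∎

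The running time in [3, Theorem 4.1] is polynomial apart from a term $N(N+T)$. Here $N$ counts the verified patterns mined from the explanation subgraphs, and $T$ is the cost of one matching test. In an edgeless graph these patterns are single nodes, so $N\le|V|$ and $T$ is polynomial. That theorem would therefore imply P = NP. For the particular algorithms of [3], no complexity assumption is needed.

**Example 4.2.** Taking $n=a_1=t=1$ and $q=2$ gives five isolated nodes with features $3,1,1,5,-5$ and range $[1,4]$. The two feasible sets are $\{v_0\}$ and the three nodes with features $3,1,1$. ApproxGVEX starts from the empty set and admits a candidate node only if adding it yields an explanation set. It never gets beyond $\{v_0\}$, which has $\frac13$ of the optimal value. StreamGVEX uses the same test. For $q=4$ it attains $\frac15$ of the optimum, below its claimed ratio of $\frac14$.

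**The Relaxed Problem.** The analysis in [3] treats EVG as submodular maximization under the ranges alone, and invokes [4]. For that relaxation the guarantee does hold, by the greedy argument of Nemhauser, Wolsey and Fisher [10].

**Proposition 4.3.** *Suppose the set $S$ for each label need only satisfy $b_l\le|S|\le u_l$. Given the influence scores and embedding distances, one can attain the ratio $1-1/e>\frac12$ in time $O(|\mathcal G|\max_i|V_i|^3+|\mathcal G|\max_l u_l)$.*

**Proof:** The labels are independent, so fix one, with $u=u_l\ge1$. Starting from $S=\emptyset$, add a new node of largest gain $u$ times. The result meets the range.

The function $f$ is the weighted size of a union of sets, one set for each node of $S$. For an optimal set $O$, it follows that
$$f(O)-f(S)\le\sum_{v\in O\setminus S}\bigl(f(S\cup\{v\})-f(S)\bigr).$$
The sum has at most $u$ terms, so each step closes at least a $1/u$ fraction of the gap to $f(O)$. The final gap is at most $(1-1/u)^uf(O)\le f(O)/e$.

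Building the sets for $G_i$ costs $O(|V_i|^3)$. Its gains are recomputed in $O(|V_i|^2)$ time whenever one of its nodes is chosen, which happens at most $|V_i|$ times. Comparing the best gains of the graphs costs $O(|\mathcal G^l|)$ per step. ∎

One-node patterns cover the resulting set, but it need not be consistent or counterfactual.

## 5 Conclusion

The hardness of explanation view generation follows from two observations. A set of nodes is a view exactly when its components have no copy reaching outside it, and a one-layer GNN can force an explanation to have a prescribed sum. Together with Karp's literal graph, they give $\Sigma_2^P$-completeness. The second also gives NP-hardness without edges and excludes every constant approximation ratio unless P = NP. Our reductions use binary-encoded features and unboundedly many node types, as the model of [3] permits. They do not address bounded features or a fixed set of types.
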